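# Gumbel-Max Sketching in Linear Time: Independent Samples and Exact Similarity Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gumbel-Max sketch of a nonnegative vector consists of $k$ independent weighted samples. They are coordinated so that two vectors receive the same sample with probability equal to their probability Jaccard similarity $J$. FastGM computes this sketch in expected time $O(n^++k\ln k)$, where $n^+$ counts the positive weights. We present *LinearGM*, which runs in expected time $O(n^++k\ln(2/\varepsilon))$ for any $\varepsilon\in(0,1]$. For fixed $\varepsilon$ this is the optimal $O(n^++k)$. Its $k$ samples are exactly independent and exactly proportional to the weights. Any two of its sketches yield $k$ independent Bernoulli($J$) variables, so the similarity estimate has exactly the distribution it has under FastGM. The parameter $\varepsilon$ affects the probability that two corresponding samples coincide, which lies within $\varepsilon J(1-J)$ of $J$. The main tool is a sampling table with constant expected draw time whose output is stable under changes of the weights. We also give linear-time sketches from which the joint Gumbel-Max law of any fixed number of vectors can be recovered within total variation distance $2^{-k}$.

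## 1 Introduction

Let $\vec v=(v_1,\dots,v_n)$ be a nonnegative vector with $n^+\ge1$ positive entries, and let $E_{i,j}$ be independent $\mathrm{EXP}(1)$ variables shared by all vectors. The Gumbel-Max Trick defines
$$s_j(\vec v)=\arg\min_{i:\,v_i>0}E_{i,j}/v_i,\qquad j=1,\dots,k.$$
These indices form the *Gumbel-Max sketch* of $\vec v$. Applications rely on three of its properties.

**Sampling.** The $k$ indices are independent, and each equals $i$ with probability proportional to $v_i$.

**Similarity search.** Each $s_j$ is a locality-sensitive hash function. Moulton and Jiang [3] showed that $s_j(\vec u)=s_j(\vec v)$ holds with probability
$$J=\mathcal J_P(\vec u,\vec v)=\sum_{i:\,u_i,v_i>0}\frac1{\sum_l\max(u_l/u_i,\,v_l/v_i)},$$
the *probability Jaccard similarity*.

**Similarity estimation.** Comparing two sketches gives $k$ independent Bernoulli($J$) variables. Their average is unbiased and has variance $J(1-J)/k$.

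Qi et al. [1] reduced the cost of the sketch from $O(n^+k)$ to $O(n^++k\ln k)$. Their algorithm FastGM throws balls into $k$ bins in order of arrival and waits until every bin is occupied. The logarithm is the coupon collector's waiting time. To our knowledge, no published method for independent coordinated samples of arbitrary sparse vectors avoids it.

We stop throwing balls while a small constant fraction of the bins is still empty, and repair the loss in two ways. Empty bins receive samples from a new table that is both fast and stable. When two sketches are compared, the empty bins are used to cancel exactly the bias caused by stopping early. Our contributions are as follows.

- We construct, in time $O(n^++k)$, a table that returns an exact weighted sample in expected time $O(1+n^+/k)$. Tables built separately for two distributions at total variation distance $\delta$ disagree with probability at most $8\delta$.
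- We give LinearGM, with expected time $O(n^++k\ln(2/\varepsilon))$. It keeps the sampling and estimation properties exactly, and the collision probability up to $\varepsilon J(1-J)$ (Theorem 1).
- For every fixed $q$, we show that linear-time sketches suffice to reproduce the joint law of the Gumbel-Max sketches of any $q$ vectors, up to error $2^{-k}$ (Theorem 2).

Section 2 reviews earlier work and Section 3 states the results. Section 4 develops the algorithm and bounds its cost. Section 5 proves its statistical guarantees, and Section 6 concludes.

## 2 Related Work

### 2.1 Jaccard Similarity Estimation

FastGM [1] and its extended version [2] take time $O(n^++k\ln k)$. The latter stores the arrival time of each sample, as we do. Ertl's ProbMinHash [4] also generates exponential variables in increasing order, and also waits for all bins to fill. We take the ball process from these papers.

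For sets, Dahlgaard et al. [6] obtain Chernoff-type bounds in time $O(n^++k\ln k)$. One permutation hashing [7] and its densification [8] take linear time, but their registers are dependent. For the weighted Jaccard similarity, which differs from $J$, Christiani's DartMinHash [5] computes $k$ independent hashes of a normalized vector in time $O(n^++k\ln k)$. It avoids the logarithm for bottom-$k$ sketches and for hash values that concatenate logarithmically many samples.

Our decoder associates a run of empty bins with the next occupied one, as densification does [8]. Post-processing one kind of sketch to imitate another goes back at least to Cohen and Kaplan [9].

### 2.2 Correlated Sampling

The alias method [14] draws $k$ independent samples in time $O(n^++k)$ but has no coordination guarantee. Rejection sampling with shared darts, due to Kleinberg and Tardos [10] and Holenstein [11], disagrees with probability at most $2\delta/(1+\delta)$ on distributions within total variation distance $\delta$. Bavarian et al. [12] proved that no scheme has a better worst-case bound. Darts are fast when the weights fill a constant fraction of a known bounding region [13], which fails for sparse vectors.

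The placement schemes SHARE and SIEVE [15] have fast lookups. The first meets the weights only approximately, and the second has a layout that depends on the update history.

Our table applies shared darts along a tree of constant depth and generates them region by region, as in [5]. Shrinking a sampling problem logarithmically and finishing by table lookup is an idea from dynamic sampling [16, 17].

## 3 Problem Formulation

We use the cost model of [1]. A vector is given as a list of its positive entries. Arithmetic, logarithms, exponentials, rounding and array accesses take constant time. So does obtaining an independent $\mathrm{UNI}(0,1)$ variable from a seed, and all vectors share these variables. We also use bitwise AND on integers of $O(\log k)$ bits.

Normalizing takes time $O(n^+)$ and changes neither $s_j$ nor $J$, so we assume $\sum_iv_i=1$. Put $y_j(\vec v)=\min_iE_{i,j}/v_i$. Then $y_j(\vec v)\sim\mathrm{EXP}(1)$ is independent of $s_j(\vec v)$, and $P(s_j(\vec v)=i)=v_i$.

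For two vectors, let $\delta=\frac12\|\vec u-\vec v\|_1$ and $\mu_i=\min(u_i,v_i)$. Thus $\sum_i\mu_i=1-\delta$ and $\sum_i\max(u_i,v_i)=1+\delta$. When $\mu_i>0$, let
$$\pi_i=\Big(\sum_l\max(u_l/u_i,\,v_l/v_i)\Big)^{-1},\qquad\text{so that } J=\sum_i\pi_i .$$
The following computation is essentially from [3].

**Lemma 1.** *If $\mu_i>0$ and $c\in[0,\infty]$, then*
$$P\big(s_j(\vec u)=s_j(\vec v)=i,\ E_{i,j}>c\big)=\pi_ie^{-c/\pi_i},\tag{1}$$
$$P\big(y_j(\vec u)>c/u_i,\ y_j(\vec v)>c/v_i\big)=e^{-c/\pi_i},\tag{2}$$
$$\frac{\mu_i}{\sum_l\max(u_l,v_l)}\le\pi_i\le\mu_i.\tag{3}$$
*Hence $\frac{1-\delta}{1+\delta}\le J\le1-\delta$. Equation (1) and the lower bound in (3) also hold without normalization.*

*Proof.* Given $E_{i,j}=x$, index $i$ wins for both vectors exactly when $E_{l,j}>x\max(u_l/u_i,v_l/v_i)$ for all $l\ne i$. The density of $E_{i,j}$ on this event is therefore $e^{-x/\pi_i}$, which gives (1). The event in (2) says that $E_{l,j}>c\max(u_l/u_i,v_l/v_i)$ for all $l$. Finally, $1/\pi_i$ is at most $\sum_l\max(u_l,v_l)/\mu_i$ and at least $\max(1/u_i,1/v_i)$. ∎

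Our algorithm uses an auxiliary random hash function $h$, common to all vectors. The randomness of $h$ is needed only to bound the running time.

**Theorem 1.** *Let $k\ge1$ and $\varepsilon\in(0,1]$. For every vector $\vec v$, LinearGM uses $O(n^++k)$ words and expected time*
$$O\big(n^++k\ln(2/\varepsilon)\big).$$
*It outputs samples $\hat s_1(\vec v),\dots,\hat s_k(\vec v)$ and at most $(1+\varepsilon)k$ records, each either blank or a pair (index, time). For every fixed $h$:*

*(a) The maps $\hat s_1,\dots,\hat s_k$ are independent and identically distributed, and $P(\hat s_j(\vec v)=i)=v_i$.*

*(b) For all $\vec u,\vec v$, the probability $p=P(\hat s_j(\vec u)=\hat s_j(\vec v))$ satisfies $|p-J|\le\varepsilon J(1-J)$.*

*(c) From the records of $\vec u$ and $\vec v$ alone, a deterministic $O(k)$-time procedure computes $k$ bits that are exactly independent Bernoulli($J$) variables.*

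The law of one vector's samples does not depend on $h$, so they are also independent when $h$ is random. For fixed $\varepsilon$ the running time is optimal, since it is proportional to the size of the input and output. For $\varepsilon=1/k$ the records are the full Gumbel-Max sketch, so Theorem 1 contains the bound of [1].

For larger $\varepsilon$, the samples $\hat s_j$ of different vectors need not have the joint Gumbel-Max law. That law can be recovered for any bounded number of vectors.

**Theorem 2.** *For all $q,k\ge1$ there is a sketch of expected size $O(qk)$, computable in expected time $O(n^++qk)$, with the following property. From the sketches of any $q$ vectors alone, a randomized decoder outputs $q$ sequences of $k$ indices. Their joint law is within total variation distance $2^{-k}$ of that of the $q$ Gumbel-Max sketches. For fixed $q$, decoding takes expected time $O(k)$.*

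## 4 Our Method

### 4.1 Basic Idea

Running FastGM up to time $T$ costs $O(n^++kT)$ and leaves each bin empty with probability $e^{-T}$. Since $s_j$ is independent of $y_j$, any exact sampler can fill the empty bins without changing the law of one vector's samples.

An arbitrary sampler, however, may make nearly identical vectors disagree with probability about $e^{-T}$, which can be far larger than $1-J$. We need one whose disagreement probability is $O(\delta)$. Its constant factor is then multiplied by $e^{-T}$ and becomes harmless.

### 4.2 A Building Block: The Stable Table

**Construction.** Put
$$d_2=\lceil\ln(k+2)\rceil,\quad d_3=\lceil\ln d_2\rceil,\quad d_1=\lceil k/(d_2d_3)\rceil,\quad m=d_1d_2d_3 .$$
Then $k\le m=O(k)$. Cut element $i$ into *pieces* $(i,t)$, $t=1,2,\dots$, with loads
$$x_{(i,t)}=\min\{1,(mv_i-t+1)_+\}.$$
The loads of element $i$ sum to $mv_i$, and at most $m+n^+$ pieces have positive load. The function $h$ sends each piece to one of $m$ *buckets*, independently and uniformly.

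Arrange the buckets at depth 3 of a tree whose nodes at depths $0,1,2$ have $d_1,d_2,d_3$ children respectively. The children of a bucket are the pieces hashed to it. Each node $a$ stores the total load $x_a$ below it, and each bucket lists its pieces of positive load.

For a node of depth at most 2, let $d$ be its number of children and $b$ the number of buckets under each child. We also assign it an integer $H$:

| depth | $d$ | $b$ | $H$ |
|---|---|---|---|
| 0 | $d_1$ | $d_2d_3$ | $0$ |
| 1 | $d_2$ | $d_3$ | $0$ |
| 2 | $d_3$ | $1$ | $d_3$ |

Since $d_1\le k\le e^{d_2}$ and $d_2\le e^{d_3}$, every row satisfies
$$d\le e^{(H+1)b}.\tag{4}$$

**Drawing a sample.** Draw $j$ walks from the root to a piece $(i,t)$ and returns $f_j(\vec v)=i$. Different draws and different nodes use independent randomness, which is also independent of $h$ and of the $E_{i,j}$.

At a node $a$ of depth at most 2, the walk proceeds in rounds. Each round has its own Poisson process of *darts* on $\{\text{children of }a\}\times[0,\infty)$, with intensity $1/(db)$. Every dart carries an independent uniform priority. A dart $(c,z)$ *hits* if $z<x_c$. In the first round with a hit, the walk follows the hit of smallest priority to its child.

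At a bucket, the walk applies the Gumbel-Max Trick to the listed pieces, using exponential variables seeded by $j$ and the piece.

**Generating a round.** Layer $\ell$ consists of the darts with $z\in[(\ell-1)b,\ell b)$ and contains Poisson(1) of them. Only layers up to $R_a=\lceil\max_cx_c/b\rceil$ can contain hits. Each layer with $H<\ell\le R_a$ is generated directly from its own seeds in expected time $O(1)$.

At depth 2 we treat the lowest $H$ layers together. They consist of $d_3^2$ unit boxes $(c,\ell)$, each containing Poisson($1/d_3$) darts. Node $a$ stores a mask marking the boxes with $x_c>\ell-1$, which are the only ones that can contain hits.

- **Step 1.** Draw the pattern of nonempty boxes. It consists of $d_3^2$ independent Bernoulli($1-e^{-1/d_3}$) bits, and is obtained by one draw from an alias table over all patterns.
- **Step 2.** AND the pattern with the mask. List the remaining boxes using a lookup table for the lowest set bit.
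- **Step 3.** Generate the darts of each listed box from its own seeds, conditioning their number to be positive.

Both lookup tables depend only on $k$ and have $2^{d_3^2}=O(k)$ entries. An alias table is built in linear time and sampled in constant time [14]. The seeds define the whole dart process independently of $\vec v$, which determines only the parts that we inspect.

The mask marks at most $\sum_c\lceil x_c\rceil\le d_3+x_a$ boxes, so Steps 1–3 take expected time $O(1+x_a/d_3)$. Writing $X_a=x_a/(db)$, a round at any of the three depths has expected cost
$$O\big(1+X_a+(R_a-H)_+\big).\tag{5}$$

**Lemma 2.** *For every fixed $h$, we have $P(f_j(\vec v)=i)=v_i$ and $P(f_j(\vec u)\ne f_j(\vec v))\le8\delta$.*

*Proof.* Order the darts by round and then by priority. The first dart in a region of finite positive measure is uniform in that region. So the walk moves from $a$ to child $c$ with probability $x_c/x_a$, and the same holds at buckets. It therefore reaches any node $a$ with probability $x_a/m$. Summing over the pieces of $i$ proves the first claim.

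Let $x$ and $x'$ be the loads for $\vec u$ and $\vec v$, and suppose both walks are at $a$. They choose the same child with probability at least
$$\frac{\sum_c\min(x_c,x'_c)}{\sum_c\max(x_c,x'_c)}.$$
For darts, this is the probability that the first dart in the union of the two hit regions lies in their intersection. For buckets, it follows from Lemma 1.

Both walks reach $a$ with probability at most $x_a/m$, and $\sum_c\max(x_c,x'_c)\ge x_a$. Hence they separate at $a$ with probability at most $\frac1m\sum_c|x_c-x'_c|$. By the triangle inequality, the sum of these bounds over all nodes of one depth is at most
$$\frac1m\sum_{i,t}|x_{(i,t)}-x'_{(i,t)}|=\sum_i|u_i-v_i|=2\delta.$$
The first equality holds because each piece's load is nondecreasing in its element's weight. The walks can separate at four depths, which gives $8\delta$. ∎

**Lemma 3.** *The table is built in time $O(n^++k)$. Averaged over $h$, a draw takes expected time $O(1+n^+/k)$.*

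*Proof.* There are $O(m+n^+)$ nodes and listed pieces, and the masks have at most $2m$ set bits in total. This gives the construction time.

Fix $h$ and a node $a$ of depth at most 2 with $x_a>0$. A round contains a hit with probability $1-e^{-X_a}$, so the expected number of rounds is at most $1+1/X_a$. The node is visited with probability $X_a\,db/m$. By (5) and Wald's identity, it contributes at most
$$\frac{db}m\cdot O\big(1+X_a^2+(R_a-H)_+^2\big)$$
to the expected time. There are $m/(db)$ nodes at its depth. It therefore suffices to show that both squares have bounded expectation over $h$.

The load $x_a$ is a sum of independent variables in $[0,1]$ and has mean $db$. Its variance is thus at most $db$, and $\mathbb E X_a^2\le2$. Likewise, the load of a child has mean $b$ and satisfies $\mathbb E e^{x_c}\le e^{(e-1)b}$. For integers $t\ge3$, Markov's inequality, a union bound and (4) give
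$$P(R_a-H>t)\le d\,e^{(e-1-H-t)b}\le e^{(e-t)b}\le e^{3-t}.$$
Hence $\mathbb E(R_a-H)_+^2=O(1)$.

The last step costs time proportional to the number of listed pieces in the bucket of the returned piece. The law of the returned piece does not depend on $h$. The expected number is therefore at most $1+(m+n^+)/m$. ∎

### 4.3 Our Method LinearGM

Set
$$T=\tfrac43\ln(16/\varepsilon),\qquad B=\lfloor\varepsilon k/2\rfloor,\qquad K=k+2B.$$

As in [1, 4], each element $i$ owns a Poisson process of *balls* of rate $K$ on $(0,\infty)$. Each ball goes to a uniformly random bin in $\{1,\dots,K\}$. The balls are generated in order, from seeds consisting of $i$ and the ball's number. Let $E_{i,j}$ be the position of the first ball of $i$ in bin $j$. By Poisson splitting, these are independent $\mathrm{EXP}(1)$ variables.

For a vector $\vec v$, a ball of $i$ at position $x$ *arrives* at time $x/v_i$. Generating all arrivals up to time $t$ takes expected time $O(n^++Kt)$. It reveals $(s_j,y_j)$ for every bin with $y_j\le t$. Call bin $j$ *late* if $y_j>T$.

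- **Step 1.** Generate all arrivals up to time $T$, keeping the earliest in each bin.
- **Step 2.** If more than $B$ bins are late, continue in stages of duration $\ln(2K)$ until every bin is occupied.
- **Step 3.** Give a blank record to the first $B$ late bins, or to all late bins if there are fewer. Give every other bin the record $(s_j,y_j)$.
- **Step 4.** Build the stable table. For $j=1,\dots,k$, output
$$\hat s_j(\vec v)=\begin{cases}s_j(\vec v),&y_j(\vec v)\le T,\\ f_j(\vec v),&y_j(\vec v)>T.\end{cases}\tag{6}$$

Rule (6) applies even when Step 2 has found $s_j$ for a late bin. This keeps each sample independent of the other bins.

### 4.4 Complexity

**Space Complexity.** We store $O(1)$ words per positive element and per bin, together with the table. The total is $O(n^++k)$ words.

**Time Complexity.** Since $K\le2k$, Step 1 takes expected time $O(n^++kT)$. Steps 3 and 4 take expected time $O(n^++k)$ by Lemma 3.

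The number of late bins is binomial, with mean and variance at most $Ke^{-T}\le\varepsilon k/8$. Step 2 runs only if this number exceeds $\varepsilon k/2$. By Chebyshev's inequality, that has probability at most $\min\{1,1/(\varepsilon k)\}$.

Given all earlier arrivals, a stage takes expected time $O(n^++K\ln(2K))$. It leaves some bin empty with probability at most $Ke^{-\ln(2K)}=1/2$. So Step 2, if it runs, has at most two stages on average. Finally,
$$\min\{1,1/(\varepsilon k)\}\cdot\ln(4k)\le\ln(4/\varepsilon)+1,$$
because $\ln(4k)=\ln(4/\varepsilon)+\ln(\varepsilon k)$. The total expected time is $O(n^++k\ln(2/\varepsilon))$, as claimed in Theorem 1.

## 5 Evaluation

We compare LinearGM with the Gumbel-Max sketch analytically and report no experiments.

### 5.1 Sampling and Similarity Search

*Proof of Theorem 1(a).* Fix $h$. By (6), the map $\hat s_j$ is a fixed function of $(E_{i,j})_i$ and the randomness of draw $j$. These are independent and identically distributed over $j$. Since $s_j$, $y_j$ and $f_j$ are independent, Lemma 2 gives
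$$P(\hat s_j(\vec v)=i)=(1-e^{-T})v_i+e^{-T}v_i=v_i.\qquad∎$$

*Proof of Theorem 1(b).* Fix $h$ and drop the index $j$. Define the events
$$G=\{s(\vec u)=s(\vec v)\},\qquad\hat G=\{\hat s(\vec u)=\hat s(\vec v)\},$$
and let $D$ be the event that the bin is late for at least one of the two vectors. Outside $D$, the events $G$ and $\hat G$ coincide. Hence
$$p-J=P(\hat G\cap D)-P(G\cap D)=P(D\setminus G)-P(D\setminus\hat G).\tag{7}$$
We bound the first difference in terms of $J$ and the second in terms of $1-J$.

If $i$ wins for both vectors, then $D$ means $E_i>T\mu_i$. By (1), $P(G\cap D)=\sum_i\pi_ie^{-T\mu_i/\pi_i}$. By (3), $1\le\mu_i/\pi_i\le1+\delta$. Thus
$$(1-T\delta)e^{-T}J\le P(G\cap D)\le e^{-T}J.\tag{8}$$

*The first difference.* The bin is late for both vectors with probability at most $e^{-T}$. The two table draws then agree with probability at most $\sum_i\mu_i=1-\delta$, as in any coupling.

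If the bin is late only for $\vec u$, agreement at $i$ requires $f(\vec u)=i$ and $E_i\le Tv_i$. Given $y(\vec u)>T$, memorylessness bounds the probability of the latter event by $T(v_i-u_i)_+$. This case and its mirror image contribute at most
$$Te^{-T}\sum_i\big[u_i(v_i-u_i)_++v_i(u_i-v_i)_+\big]=Te^{-T}\sum_i\mu_i|u_i-v_i|\le Te^{-T}(1-\delta).$$
Since $1-\delta\le2J$, we obtain
$$P(\hat G\cap D)\le(2T+2)e^{-T}J.\tag{9}$$

*The second difference.* By memorylessness, the bin is late for $\vec u$ but not for $\vec v$ with probability $e^{-T}(1-e^{-T\delta})\le T\delta e^{-T}$. The same holds with the vectors exchanged. If it is late for both, Lemma 2 applies. Using $\delta\le1-J$, we obtain
$$P(D\setminus\hat G)\le(2T+8)e^{-T}(1-J).\tag{10}$$
Also $P(D)\le(1+T\delta)e^{-T}$, so (8) gives
$$P(D\setminus G)\le(1-J+2T\delta)e^{-T}\le(2T+1)e^{-T}(1-J).\tag{11}$$

Two nonnegative numbers differ by at most the larger one. Therefore (7)–(11) yield
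$$|p-J|\le(2T+8)e^{-T}\min(J,1-J)\le16(1+T/4)e^{-T}J(1-J).$$
The coefficient is at most $16e^{-3T/4}=\varepsilon$. ∎

Part (b) implies $J^{1+\varepsilon}\le p\le J^{1-\varepsilon}$. For $\varepsilon<1$, the exponent $\ln p_1/\ln p_2$ of a locality-sensitive index therefore grows by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$, at all similarity thresholds. Part (b) also implies $1-p\le(1+\varepsilon)\frac{2\delta}{1+\delta}$. This is within a factor $1+\varepsilon$ of the best worst-case bound for any scheme, whatever its running time [12].

### 5.2 Probability Jaccard Similarity Estimation

Define the *deadline* $T_l(\vec v)$ to be $T$ if fewer than $B$ of the records $1,\dots,l-1$ of $\vec v$ are blank, and $\infty$ otherwise. Then record $l$ is blank exactly when $y_l(\vec v)>T_l(\vec v)$.

Call a bin *complete* if neither $\vec u$ nor $\vec v$ has a blank record there. There are always at least $K-2B=k$ complete bins. Let $j_1<\dots<j_k$ be the first $k$ of them, and put $j_0=0$.

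An incomplete bin $l$ *supports* a complete bin $j$ if
$$y_l(\vec u)>\lambda\,y_j(\vec u)\ \text{ and }\ y_l(\vec v)>\lambda\,y_j(\vec v),\qquad\text{where }\lambda=\min\Big\{\frac{T_l(\vec u)}{y_j(\vec u)},\frac{T_l(\vec v)}{y_j(\vec v)}\Big\}.\tag{12}$$
The records determine whether (12) holds. Indeed, a blank record always satisfies its inequality, because the right-hand side is at most its deadline.

The decoder sets $Z_t=1$ if $s_{j_t}(\vec u)=s_{j_t}(\vec v)$ and every bin strictly between $j_{t-1}$ and $j_t$ supports $j_t$. Otherwise it sets $Z_t=0$. Each bin is tested at most once, so decoding takes time $O(k)$.

*Proof of Theorem 1(c).* Let $\mathcal F_l$ be generated by the variables $E_{i,j}$ with $j\le l$. The deadlines of bin $l$ are $\mathcal F_{l-1}$-measurable. Each $j_t$ is a stopping time, and $Z_t$ is determined by the bins up to $j_t$.

Fix $i$ with $\mu_i>0$. Put $c_l=\min\{T_l(\vec u)u_i,\,T_l(\vec v)v_i\}$ and define
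$$A_l=\{y_l(\vec u)>c_l/u_i,\ y_l(\vec v)>c_l/v_i\},$$
$$C_l=\{s_l(\vec u)=s_l(\vec v)=i,\ E_{i,l}\le c_l\}.$$
These events have three properties.

1. $C_l$ is exactly the event that bin $l$ is complete with common winner $i$.
2. $A_l$ implies that bin $l$ is incomplete, since one of its two thresholds equals the corresponding deadline.
3. If a complete bin $j$ has common winner $i$, then $\lambda y_j(\vec u)=c_l/u_i$ and $\lambda y_j(\vec v)=c_l/v_i$ in (12). So an incomplete bin $l$ supports $j$ exactly when $A_l$ occurs.

Bin $l$ is independent of $\mathcal F_{l-1}$, so (1) and (2) give
$$P(C_l\mid\mathcal F_{l-1})=\pi_i\big(1-P(A_l\mid\mathcal F_{l-1})\big).\tag{13}$$

Fix $t\le k$, and condition on $\mathcal F_\sigma$ on the event $j_{t-1}=\sigma$. Let $W_l$ be the indicator of $A_{\sigma+1}\cap\dots\cap A_l$, with $W_\sigma=1$. A complete bin exists after $\sigma$, so $W_K=0$ by property 2.

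By properties 1–3, the event that $Z_t=1$ with common winner $i$ is the disjoint union over $l>\sigma$ of the events $\{W_{l-1}=1\}\cap C_l$. By (13), its conditional probability is
$$\sum_{l=\sigma+1}^K\mathbb E[W_{l-1}\mathbf 1_{C_l}]=\pi_i\sum_{l=\sigma+1}^K\mathbb E[W_{l-1}-W_l]=\pi_i.$$
Summing over $i$ gives $P(Z_t=1\mid\mathcal F_{j_{t-1}})=J$. Hence $Z_1,\dots,Z_k$ are independent Bernoulli($J$) variables. ∎

In particular, $\sum_tZ_t\sim\mathrm{Binomial}(k,J)$. Every variance formula, tail bound and confidence interval for FastGM's estimate applies unchanged, even for $\varepsilon=1$.

### 5.3 The Joint Law of Several Vectors

*Proof of Theorem 2.* Use the ball process of Section 4.3 with $K=12k$ and $T=8q$. For each bin, the sketch lists all balls that arrive by time $T$, with their elements, positions and arrival times. Its expected size is $O(qk)$, and it takes expected time $O(n^++qk)$.

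Fix vectors $\vec v^1,\dots,\vec v^q$. A bin reveals all $q$ winners if it is occupied for every vector, but this condition biases the winners. We compute the bias and remove it by rejection.

*The bias.* For one bin, let $\omega=(s(\vec v^\alpha))_\alpha$ and $y=(y(\vec v^\alpha))_\alpha$. Let $I$ be the set of distinct entries of $\omega$, and let $r=|I|$. Put
$$\tau=\max_\alpha y_\alpha,\qquad\theta=y/\tau,\qquad M(y)=\sum_i\max_\alpha y_\alpha v_i^\alpha.$$

Fix $\omega$ and write $x=(E_i)_{i\in I}$, so that $y_\alpha=x_{\omega_\alpha}/v^\alpha_{\omega_\alpha}$. Up to a null set, the winners are $\omega$ exactly when $E_i\ge\max_\alpha y_\alpha v_i^\alpha$ for every $i$. For $i\in I$, these conditions confine $x$ to a cone, on which they hold with equality. The density of $x$ on this event is therefore $e^{-M(y)}$ on that cone.

Substitute $x=\tau\xi$. Given $\omega$, the vectors $\xi$ and $\theta$ determine each other. Lebesgue measure on the $r$-dimensional cone factors as $\tau^{r-1}d\tau$ times a measure in $\xi$. So, given $(\omega,\theta)$, the density of $\tau$ is proportional to $\tau^{r-1}e^{-\tau M(\theta)}$. This is a Gamma law, and hence
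$$\varphi:=P(\tau\le T\mid\omega,\theta)=P\big(\mathrm{Poisson}(TM(\theta))\ge r\big).$$

*The decoder.* Let $F(z)=P(\mathrm{Poisson}(T)\ge z)$. Chebyshev's inequality gives $F(q)\ge1-\frac8{49q}>\frac56$. One trial consists of the following steps.

- **Step 1.** Take the next unused bin. If some vector has no ball in it, the trial fails. Otherwise read off $\omega,\theta,r$ and choose $\beta$ with $\theta_\beta=1$.
- **Step 2.** Take the next unused bin. Let $N$ count its distinct balls that arrive by time $T\theta_\alpha$ for some $\vec v^\alpha$ but are absent from the list of $\vec v^\beta$. Toss a coin with heads probability $F(r-N)/F(q)-1$, which lies in $[0,1/5]$. Repeat this step until the first tails.
- **Step 3.** Output $\omega$ if the number of heads was even. Otherwise the trial fails.

The parity rule is a standard Bernoulli factory, in the sense of [18].

Given $(\omega,\theta)$, the count $N$ is Poisson with mean $TM(\theta)-T$. Thus $\mathbb E F(r-N)=\varphi$, and the tosses are independent with heads probability $\gamma=\varphi/F(q)-1$. The number of heads is even with probability $1/(1+\gamma)=F(q)/\varphi$. This cancels the factor $\varphi$ from Step 1. So a trial succeeds with probability $F(q)$, and its output then has exactly the joint Gumbel-Max law.

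*The number of bins.* With unlimited bins, the trials would be independent, and the first $k$ outputs would have exactly the required law. Fewer than $k$ of the first $4k$ trials succeed with probability at most $2^{4k}6^{-3k}=(2/27)^k$.

The number $L$ of heads in a trial satisfies $\mathbb E\,2^L\le4/3$, since $(1-\gamma)/(1-2\gamma)\le4/3$ for $\gamma\le1/5$. The first $4k$ trials therefore contain more than $4k$ heads with probability at most $(2/3)^{4k}=(16/81)^k$.

A trial uses at most $2+L$ bins. Outside these two events, whose probabilities sum to at most $2^{-k}$, the decoder thus needs at most $12k$ bins. If the bins run out, it outputs arbitrary indices. This proves the total variation bound. Each bin is read once, so the expected decoding time is $O(k)$ for fixed $q$. ∎

## 6 Conclusions and Future Work

LinearGM reduces the expected sketching time from $O(n^++k\ln k)$ to the optimal $O(n^++k)$ for every fixed $\varepsilon$. The law of each vector's samples and the law of each similarity estimate are unchanged. Collision and non-collision probabilities are both preserved within a factor $1\pm\varepsilon$.

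We do not claim linear time for the Gumbel-Max sketch with its exact joint law over all vectors at once. LinearGM also uses the total weight before it starts, and we do not provide the merging and streaming operations of [2]. Supporting those operations, and deciding whether the factor $\ln(2/\varepsilon)$ is necessary, are left for future work.
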